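# An Optimal Rate for a Whole Spectrum of Differentiable Games, Monotone or Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games whose vector field is $L$-Lipschitz, is $\mu$-monotone, and satisfies an error bound with constant $\gamma$. For $\mu\ge0$, Azizian, Mitliagkas, Lacoste-Julien and Gidel proved that extragradient (EG) converges linearly at a rate of order $\mu/L+\gamma^2/L^2$. We show that the optimal rate has order $(\gamma+\mu)/L$, and that this formula holds for all $\mu>-\gamma$, well beyond monotone games. The rate is attained globally, on nonlinear games, by a single-loop variant of EG with constant coefficients. A matching lower bound holds for every randomized method that accesses the game through its vector field. As $L\to\infty$, the exponents of the two bounds differ by a factor smaller than $3.1$.

## 1 Introduction

Adversarial training and multi-agent learning lead to games in which each player minimizes its own loss. Gradient-based methods look for a zero of the vector field $v$ that stacks the players' gradients. Two properties of $v$ can make them converge linearly. One is strong monotonicity, measured by a constant $\mu$. The other is a lower bound $\gamma$ on the singular values of the Jacobian, which is the only one available in bilinear games.

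Azizian et al. (2020a, Thm. 6) combined the two. For an $L$-Lipschitz field with $\mu\ge0$, they proved that EG with step size $1/(4L)$ satisfies
$$\|\omega_t-\omega^*\|^2\le\Big(1-\frac{\mu}{4L}-\frac{7\gamma^2}{256L^2}\Big)^t\|\omega_0-\omega^*\|^2. \tag{1}$$
It has since become clear that restarted anchored methods remove the square on $\gamma/L$ for monotone games, and that a large $\gamma$ can compensate for a negative $\mu$.

In this paper, we determine how the complexity depends jointly on $\mu$, $\gamma$ and $L$, for either sign of $\mu$. Our contributions are the following.

- Our main result (Theorem 3 in §6) replaces the contraction factor in (1) by $(1+\frac{\gamma+\mu}{2L})^{-1}$, and the hypothesis $\mu\ge0$ by $\mu>-\gamma$. The method has the same two evaluations per iteration as EG and stores one more vector. Its local, spectral counterpart is in §5.
- We prove a matching lower bound in §5. It covers arbitrary randomized methods, whereas Thm. 5 of Azizian et al. (2020a) covers stationary methods that use only the last iterate.
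- We deduce that the complexity is $\Theta(\frac{L}{\gamma+\mu}\log\frac1\varepsilon)$. We also extend the upper bound to constraints and to unknown $\mu$ and $\gamma$.

| Method | Range | Evaluations per unit of $\log(1/\varepsilon)$ |
|---|---|---|
| EG (Azizian et al., 2020a) | $\mu\ge0$ | $O(\min\{L/\mu,\,L^2/\gamma^2\})$ |
| Anchored EG (Yoon and Ryu, 2021), restarted | $\mu\ge0$ | $O(L/\gamma)$ |
| Inexact Halpern (Alacaoglu et al., 2024), restarted | $\mu>-\gamma^2/L$ | $\tilde O(L/\gamma)$, with a constant that diverges at the boundary |
| Heavy anchor flow (Gadjov and Pavel, 2021) | $\mu>-\gamma$ | continuous time |
| **This work** | $\mu>-\gamma$ | $\Theta(L/(\gamma+\mu))$ |

*Table 1: Global guarantees for nonlinear vector fields. The second and third rows are obtained by combining the cited sublinear bounds with the error bound.*

## 2 Related Work

**Extragradient** is due to Korpelevich (1976), and its analysis under an error bound to Tseng (1995). Azizian et al. (2020b) accelerated it on bilinear games with momentum. For nonlinear fields their guarantees are local.

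**Anchoring** gives $O(1/t)$ residuals for monotone fields (Diakonikolas, 2020; Yoon and Ryu, 2021; Lee and Kim, 2021). By restarting, the order $L/\gamma$ is therefore already known when $\mu\ge0$. Sublinear rates with moving anchors appear in Alcala et al. (2023) and Sun et al. (2026). We borrow from this literature the pairing of monotonicity between consecutive iterates with the Lipschitz inequality at the extrapolated point.

**Nonmonotone games** are often treated through cohypomonotonicity. If $\mu<0$ and $\sigma_{\min}(\nabla v)\ge\gamma$, then $v$ is cohypomonotone with constant $|\mu|/\gamma^2$. Alacaoglu et al. (2024) handle constants below $1/L$, that is, $\mu>-\gamma^2/L$.

The closest work is that of Gadjov and Pavel (2021). They introduced the heavy anchor flow that our method discretizes. They proved that, with a slow enough anchor, it converges for inverse Lipschitz fields in the range $\mu>-\gamma$. Similar averaged anchors are used by Zheng et al. (2023).

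Relaxed proximal point methods also converge in this range (see Bauschke et al., 2021; Grimmer et al., 2023), and can be run with an inner solver. However, the standard bounds for the inner and the outer loop both deteriorate as $\gamma+\mu\to0$. Thus neither the flow nor the condition $\mu>-\gamma$ is new here. Our contribution is the optimal rate, a single-loop method attaining it, and the lower bound.

**Lower bounds** based on conformal maps are classical (Eiermann and Niethammer, 1983), and Koch and Liesen (2000) use rational maps related to ours. For monotone games, see Ibrahim et al. (2020) and Azizian et al. (2020b). Shugart and Altschuler (2025) obtained the constant $4/(3\sqrt3)$ for strongly monotone fields and Krylov methods, which we recover when $\mu=\gamma$. Our treatment of randomized methods follows the idea of the block Krylov reductions of Chewi et al. (2023) and Dereziński et al. (2026). The latter also show that well-conditioned linear systems can be hard without access to the transpose.

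Notation and proofs are in the appendices.

## 3 Background and motivation

### 3.1 Differentiable games

A game with losses $l_1,\dots,l_n$ has vector field $v=(\nabla_{\omega^1}l_1,\dots,\nabla_{\omega^n}l_n)$. If each loss is convex in its own player's parameters, the zeros of $v$ are the Nash equilibria.

**Definition 1.** Let $0<\gamma\le L$ and $\mu\le\gamma$. The class $\mathcal V(\mu,\gamma,L)$ consists of the fields $v:\mathbb R^d\to\mathbb R^d$ that have a zero $\omega^*$ and satisfy, for all $\omega,\omega'$,

- (i) $\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2$;
- (ii) $\|v(\omega)-v(\omega')\|\le L\|\omega-\omega'\|$;
- (iii) $\|v(\omega)\|\ge\gamma\|\omega-\omega^*\|$.

The constant $\mu$ may be negative. Requiring $\mu\le\gamma$ loses nothing, because (i) implies (iii) with $\mu$ in place of $\gamma$. The hypothesis $\sigma_{\min}(\nabla v)\ge\gamma$ used for (1) implies both the existence of $\omega^*$ and (iii) (Azizian et al., 2020a, Lem. 2 and its proof). We do not assume differentiability.

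**Example 1** (Perturbed bilinear game). Let $l_1=x^TAy+f_1(x,y)$ and $l_2=-x^TAy+f_2(x,y)$, with $A$ square and nonsingular. Suppose that $(\nabla_xf_1,\nabla_yf_2)$ is $\epsilon$-Lipschitz with $\epsilon<\sigma_{\min}(A)$. A zero exists by Banach's fixed point theorem, and we can take
$$\mu=-\epsilon,\qquad\gamma=\sigma_{\min}(A)-\epsilon,\qquad L=\sigma_{\max}(A)+\epsilon.$$
The condition $\mu>-\gamma^2/L$ forces $\epsilon<\sigma_{\min}(A)^2/\sigma_{\max}(A)$. The condition $\mu>-\gamma$ allows every $\epsilon<\sigma_{\min}(A)/2$.

**Example 2** (Planar games). Identify $\mathbb R^2$ with $\mathbb C$. The field $\omega\mapsto\lambda\omega$ belongs to $\mathcal V(\mu,\gamma,L)$ if and only if $\lambda$ lies in
$$K=\{\lambda\in\mathbb C:\ \Re\lambda\ge\mu,\ \gamma\le|\lambda|\le L\}.$$

### 3.2 The heavy anchor extragradient method

Assume $\mu>-\gamma$. Choose an anchor strength $\alpha\in[0,\gamma)$ with $\alpha+\mu>0$. The *default* choice is $\alpha=(\gamma-\mu)/2$. Set
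$$a=\frac\alpha L,\qquad k=\frac{2(\alpha+\mu)}L,\qquad\theta=\sqrt{1+k},\qquad \frac1b=\frac{L}{2(\alpha+\mu)}+\frac{L\alpha}{\gamma^2-\alpha^2}. \tag{2}$$
Starting from $y_0=\omega_0$, the method iterates
$$\begin{aligned}
\hat\omega_t&=\omega_t+a(y_t-\omega_t)-\tfrac1{\theta L}\,v(\omega_t),\\
\omega_{t+1}&=\tfrac1{1+a}\big(\omega_t+ay_t-\tfrac\theta L\,v(\hat\omega_t)\big),\\
y_{t+1}&=\tfrac1{1+b}\,(y_t+b\,\omega_{t+1}).
\end{aligned}\tag{HEG}$$
The anchor $y_t$ is an exponential moving average of the iterates. The output at time $t$ is
$$\xi_t=\omega_t-\Big(1-\frac{\alpha^2}{\gamma^2}\Big)\Big(\frac{a(1+b)}b(\omega_t-y_t)+\frac{\theta}{kL}\,v(\omega_t)\Big). \tag{3}$$

### 3.3 Oracle model

An *$N$-evaluation method* knows $\mu,\gamma,L$ and $\omega_0$. It evaluates $v$ at $N$ points and returns a point $\omega_{\rm out}$. Each of these points is an arbitrary measurable function of the earlier answers and of a random seed. The method has no access to $\nabla v^T$, and the game is not promised to be zero-sum.

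## 4 Revisiting EG without monotonicity

We first explain why EG has to be modified. For $\mu=0$, the square in (1) cannot be removed by tuning constant step sizes (Azizian et al., 2020a, Thm. 5). For $\mu<0$, EG may fail to converge at all. The following observation is a version of the counterexample of Pethick et al. (2022).

**Proposition 1.** *Let $-\gamma<\mu<0$ and $\eta_1,\eta_2\in\mathbb R$. If the iteration $\omega\mapsto\omega-\eta_2v(\omega-\eta_1v(\omega))$ converges to $\omega^*$ for all $v\in\mathcal V(\mu,\gamma,L)$ and all $\omega_0$, then $\mu>-\gamma^2/L$.*

## 5 Spectral analysis of HEG

Let $F$ denote the operator $(\omega_t,y_t)\mapsto(\omega_{t+1},y_{t+1})$. The spectral radius of its Jacobian governs the local rate.

**Theorem 1.** *Let $v$ be continuously differentiable near a zero $\omega^*$, and let $\sigma^*=\operatorname{Sp}\nabla v(\omega^*)$. Put $\mu=\min_{\sigma^*}\Re\lambda$, $\gamma=\min_{\sigma^*}|\lambda|$ and $L=\max_{\sigma^*}|\lambda|$. If $\gamma+\mu>0$, then with the default $\alpha$,*
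$$\rho\big(\nabla F(\omega^*,\omega^*)\big)^2\le\Big(1+\frac{\min_{\sigma^*}\Re\lambda+\min_{\sigma^*}|\lambda|}{2\max_{\sigma^*}|\lambda|}\Big)^{-1}.$$

**Comparison with EG.** The same three quantities appear in Thm. 4 of Azizian et al. (2020a). There, the ratio $\min|\lambda|/\max|\lambda|$ is squared and the real parts must be nonnegative.

**Lower bounds for all methods.** Neither memory nor randomization gives a better order, even on affine fields.

**Theorem 2.** *Let $N\ge1$ and $\tau\in(0,1)$. There is a dimension $d=O(N^3/\tau)$ such that, for every $N$-evaluation method, some affine $v\in\mathcal V(\mu,\gamma,L)$ with $\sigma_{\min}(\nabla v)\ge\gamma$ and $\|\omega_0-\omega^*\|=1$ satisfies*
$$\mathbb E\|\omega_{\rm out}-\omega^*\|^2\ge(1-\tau)(1-q)^N.$$
*Here $q$ depends only on $(\mu,\gamma,L)$, and can be chosen as follows:*

- *(i) $q=\frac{2(\gamma+\mu)}{L+\gamma}$, whenever this number lies in $(0,1)$;*
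- *(ii) $q=\big(\frac4{3\sqrt3}+o(1)\big)\frac{\gamma+\mu}L$ as $L\to\infty$, for fixed $\gamma$ and $\mu>-\gamma$;*
- *(iii) $q=0$, if $\mu\le-\gamma$.*

Every affine field comes from a $d$-player game with quadratic losses. Up to constants, the bound also holds for two-player games in which each loss is strongly convex in its own player's parameters (Remark 2).

## 6 Unified global convergence

### 6.1 Global analysis of HEG

Our main theorem states that the spectral rate holds globally for nonlinear fields.

**Theorem 3.** *Let $v\in\mathcal V(\mu,\gamma,L)$ with $\mu>-\gamma$. For every admissible $\alpha$, the iterates of (HEG) satisfy $\|\omega_t-\omega^*\|^2=O((1+b)^{-t})$, and for all $t\ge1$,*
$$\|\xi_t-\omega^*\|^2\le\Big(\frac{1-\alpha^2/\gamma^2}{bL}\Big)^2(1+b)^{1-t}\,\|v(\omega_0)\|^2. \tag{4}$$
*In particular, with the default $\alpha$,*
$$\|\xi_t-\omega^*\|^2\le4\Big(1+\frac{\gamma+\mu}{2L}\Big)^{1-t}\,\frac{\|v(\omega_0)\|^2}{\gamma^2}. \tag{5}$$

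The proof carries over to convex constraints (Remark 1).

**Comparison with known rates.** The contraction factor in (5) is at most $1-\frac{\gamma+\mu}{4L}$. It is therefore smaller than the one in (1) for all values of the parameters.

For $\mu=0$, the default choice gives $b=\frac{3\gamma}{5L}$. In comparison, restarting the bound $\|v(\omega_t)\|\le2L\|\omega_0-\omega^*\|/t$ of Lee and Kim (2021) at its best period gives the exponent $\frac{\gamma}{eL}$, also with two evaluations per iteration.

As $L\to\infty$, the exponent of (5) per evaluation is $(1+o(1))\frac{\gamma+\mu}{4L}$. By Theorem 2(ii), this is asymptotically optimal within the factor $16/(3\sqrt3)<3.1$.

**Interpretation of the condition numbers.** In (2), $1/b$ is a sum of two terms. The first is the cost of tracking the zero of $v+\alpha(\cdot-y_t)$, which is $(\alpha+\mu)$-strongly monotone. The second accounts for the motion of the anchor, which the error bound controls when $\alpha<\gamma$. These two costs add, whereas inner and outer costs multiply in a nested method.

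### 6.2 Optimal complexity and adaptivity

The bound (5) involves $\|v(\omega_0)\|/\gamma$ rather than $\|\omega_0-\omega^*\|$. A warm start costing $O(L/\gamma)$ evaluations removes this difference.

**Corollary 1.** *Let $0<\gamma+\mu\le L/4$ and $0<\varepsilon\le1/2$. The number of evaluations needed to guarantee $\mathbb E\|\omega_{\rm out}-\omega^*\|^2\le\varepsilon^2\|\omega_0-\omega^*\|^2$ on $\mathcal V(\mu,\gamma,L)$, in every dimension, is*
$$\Theta\Big(\frac{L}{\gamma+\mu}\log\frac1\varepsilon\Big).$$
*The constants are absolute, and the upper bound is achieved deterministically.*

EG needs to know only $L$. The optimal order can be reached with the same knowledge, at an additive cost independent of the accuracy.

**Corollary 2.** *There is a deterministic method that knows only $L$ and has the following property. For every $v\in\mathcal V(\mu,\gamma,L)$ with $\mu>-\gamma$ and every $\varepsilon\in(0,1)$, it finds $\omega$ with $\|v(\omega)\|\le\varepsilon\|v(\omega_0)\|$ in $O(\kappa\log\frac1\varepsilon+\kappa^2\log(2+\kappa))$ evaluations, where $\kappa=L/(\gamma+\mu)$.*

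## 7 Conclusion

The single condition number $L/(\gamma+\mu)$ describes strongly monotone games, monotone games with an error bound, and nonmonotone games down to $\mu=-\gamma$. Adding an averaged anchor to EG is enough to attain it. The exact constant in the exponent remains open. So does the optimal rate for nonmonotone games whose solutions are not isolated, a case that condition (iii) excludes.

## A Notation

Vector norms are Euclidean. A matrix viewed as a vector carries the Frobenius norm. The spectrum and the spectral radius are written $\operatorname{Sp}$ and $\rho(\cdot)$. The set $K$ is that of Example 2.

## B Global convergence proofs

### B.1 A Lyapunov function

Dividing $v$ by $L$ and translating, we assume in this subsection that $L=1$ and $\omega^*=0$. Then $a=\alpha$ and $k=2(a+\mu)=\theta^2-1$. Define
$$c=\frac{ka}{\gamma^2-a^2},\qquad g=k+ca,\qquad M=\theta^2+c,\qquad m=\theta^2a^2-ka,\qquad p=ka+2\mu(\theta-1).$$
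We have $c\ge0$ and $g,M>0$. These definitions and (2) give
$$b(1+c)=k,\qquad g=\frac{k\gamma^2}{\gamma^2-a^2},\qquad ag=c\gamma^2,\qquad M=\frac{k(1+b)}b,\qquad m+ag=Ma^2. \tag{6}$$
Moreover,
$$p=(\theta-1)\big((\theta+1)a+2\mu\big)\ge(\theta-1)k>0.$$

For a state $(x,y)=(\omega_t,y_t)$, write $u=v(x)$ and $z=x-y$. Define
$$\begin{aligned}V&=\|u+\theta az\|^2+ag\|y\|^2-ka\|z\|^2\\&=\|u\|^2+2\theta a\langle u,z\rangle+m\|z\|^2+ag\|y\|^2.\end{aligned}$$
A superscript $+$ denotes the same quantity at time $t+1$. The next two lemmas hold for every state $(x,y)$. The negative term in $V$ produces the cancellations in the first lemma, and the second lemma shows that $V$ still controls the error.

**Lemma 1.** $(1+b)V^+\le V-p\|x^+-x\|^2$.

*Proof.* Let $\Delta=x^+-x$, $s=x^+-y=z+\Delta$ and $\hat x=\hat\omega_t$. The three lines of (HEG) read
$$\theta(x^+-\hat x)=u+\theta(\Delta+az),\qquad\theta v(\hat x)=-(\Delta+as),\qquad(1+b)z^+=s.$$
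The Lipschitz inequality between $x^+$ and $\hat x$ is therefore
$$\|\theta u^++\Delta+as\|^2\le\|u+\theta(\Delta+az)\|^2.$$
Expand both sides and use $\langle u^+-u,\Delta\rangle\ge\mu\|\Delta\|^2$. This gives
$$\begin{aligned}\theta^2\|u^+\|^2+2\theta a\langle u^+,s\rangle\le{}&\|u\|^2+2\theta a\langle u,z\rangle\\&+\theta^2\|\Delta+az\|^2-\|\Delta+as\|^2-2\theta\mu\|\Delta\|^2.\end{aligned} \tag{7}$$
Since $y^+$ is a convex combination of $y$ and $x^+$,
$$(1+b)\|y^+\|^2=\|y\|^2+b\|x^+\|^2-\tfrac b{1+b}\|s\|^2.$$
The error bound gives $ag\|x^+\|^2=c\gamma^2\|x^+\|^2\le c\|u^+\|^2$. Hence
$$(1+b)V^+\le(1+b+bc)\|u^+\|^2+2\theta a\langle u^+,s\rangle+\frac{m-b\,ag}{1+b}\|s\|^2+ag\|y\|^2.$$
By (6), we have $1+b+bc=\theta^2$ and
$$\frac{m-b\,ag}{1+b}=m-\frac{b}{1+b}Ma^2=m-ka^2=a^2-ka.$$
Applying (7) and subtracting $V$, we obtain
$$(1+b)V^+-V\le\theta^2\|\Delta+az\|^2-\|\Delta+as\|^2-2\theta\mu\|\Delta\|^2+(a^2-ka)\|s\|^2-m\|z\|^2.$$
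Substitute $s=z+\Delta$. The coefficients on the right-hand side are
$$\begin{aligned}
\|z\|^2:&\quad\theta^2a^2-a^2+(a^2-ka)-m=0,\\
\langle\Delta,z\rangle:&\quad2\theta^2a-2a(1+a)+2(a^2-ka)=0,\\
\|\Delta\|^2:&\quad\theta^2-(1+a)^2-2\theta\mu+a^2-ka=k-2a-2\theta\mu-ka=-p.\qquad\blacksquare
\end{aligned}$$

**Lemma 2.** *Let $\xi$ be given by (3). Then $MV\ge g^2\|\xi\|^2+gp\|x\|^2$.*

*Proof.* By (6), formula (3) reads $g\xi=gx-Maz-\theta u$. Substituting $y=x-z$ in $V$ gives
$$V=\|u\|^2+2\theta a\langle u,z\rangle+Ma^2\|z\|^2-2ag\langle x,z\rangle+ag\|x\|^2.$$
All terms containing $z$ cancel in the following difference:
$$MV-g^2\|\xi\|^2=c\|u\|^2+2\theta g\langle u,x\rangle+g(Ma-g)\|x\|^2.$$
Now $c\|u\|^2\ge ag\|x\|^2$, $\langle u,x\rangle\ge\mu\|x\|^2$ and $Ma-g=\theta^2a-k$. The right-hand side is thus at least
$$g\,(a+2\theta\mu+\theta^2a-k)\|x\|^2=gp\|x\|^2.\qquad\blacksquare$$

**Proof of Theorem 3.** Since $z_0=0$, the error bound gives
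$$V_0=\|v(\omega_0)\|^2+c\gamma^2\|\omega_0\|^2\le(1+c)\|v(\omega_0)\|^2=\tfrac kb\|v(\omega_0)\|^2.$$
Lemma 1 gives $V_t\le(1+b)^{-t}V_0$. By Lemma 2, $\|\omega_t\|^2\le\frac{M}{gp}(1+b)^{-t}V_0$ and
$$\|\xi_t\|^2\le\frac{Mk}{g^2b}(1+b)^{-t}\|v(\omega_0)\|^2=\Big(\frac k{gb}\Big)^2(1+b)^{1-t}\|v(\omega_0)\|^2.$$
As $k/g=1-a^2/\gamma^2$, this is (4).

For the default choice, $k=\gamma+\mu=2(\gamma-a)$. Hence $c=\frac{2a}{\gamma+a}\le1$, so that $b=\frac k{1+c}\ge\frac{\gamma+\mu}2$. Also $g=\frac{2\gamma^2}{\gamma+a}\ge\gamma$, so that $\frac k{gb}=\frac{1+c}g\le\frac2\gamma$. This proves (5). ∎

**Remark 1** (Constraints). Let $\Omega$ be closed and convex, with normal cone $N_\Omega$. Suppose that $-v(\omega^*)\in N_\Omega(\omega^*)$, that (i) and (ii) hold on $\Omega$, and that
$$\|v(\omega)+n\|\ge\gamma\|\omega-\omega^*\|\qquad\text{for all }\omega\in\Omega,\ n\in N_\Omega(\omega).$$
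We keep track of normal vectors, as in Cai et al. (2024). Start from $\omega_0\in\Omega$ and $n_0=0$. Project the first two lines of (HEG) onto $\Omega$, and replace $v(\omega_t)$ by $u_t=v(\omega_t)+n_t$ in the first line and in (3). The vector $n_{t+1}\in N_\Omega(\omega_{t+1})$ is defined by
$$(1+a)\omega_{t+1}=\omega_t+ay_t-\tfrac\theta L\big(v(\hat\omega_t)+n_{t+1}\big).$$
With $L=1$, nonexpansiveness of the projection gives
$$\|\theta u^++\Delta+as\|=\theta\|v(x^+)-v(\hat x)\|\le\theta\|x^+-\hat x\|\le\|u+\theta(\Delta+az)\|.$$
The two uses of (i) remain valid because $N_\Omega$ is monotone. So Lemmas 1 and 2 and Theorem 3 hold unchanged.

### B.2 Proofs of §6.2

**Proof of Corollary 1.** For the lower bound, Theorem 2(i) applies with $q\le1/2$, so $1-q\ge e^{-2q}\ge e^{-4(\gamma+\mu)/L}$. Letting $\tau\to0$ gives $N\ge\frac{L}{2(\gamma+\mu)}\log\frac1\varepsilon$.

For the upper bound, we start with a standard Tikhonov continuation. Let $R=\|\omega_0-\omega^*\|$. For $\lambda\ge2\gamma$, put $v_\lambda(\omega)=v(\omega)+\lambda(\omega-\omega_0)$. This field is continuous and $\lambda/2$-strongly monotone, so it has a zero and lies in $\mathcal V(\lambda/2,\lambda/2,L+\lambda)$.

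Call $\omega$ *$\lambda$-good* if $\|v_\lambda(\omega)\|\le\lambda R$. Such a point satisfies
$$\|\omega-\omega^*\|\le\tfrac2\lambda\big(\|v_\lambda(\omega)\|+\|v_\lambda(\omega^*)\|\big)\le4R.$$
Therefore $\|\omega-\omega_0\|\le5R$, which gives
$$\|v(\omega)\|\le6\lambda R,\qquad\|v_{\lambda/2}(\omega)\|\le7(\lambda/2)R.$$

When $\alpha=0$, the function $V$ is the squared norm of the field. So by Lemma 1, $O(1+L/\lambda)$ iterations of (HEG) on $v_{\lambda/2}$ divide its norm by $7$. For $\lambda\ge4\gamma$, they turn a $\lambda$-good point into a $\lambda/2$-good point. Their number does not depend on $R$.

Let $J\ge1$ be the least integer with $2^J\gamma\ge L$. Then $\omega_0$ is $2^J\gamma$-good. Halving $\lambda$ down to $2\gamma$ costs $O(L/\gamma)$ evaluations in total, and produces $\omega$ with $\|v(\omega)\|\le12\gamma R$. Starting from this point, (5) gives
$$\|\xi_t-\omega^*\|\le24R\Big(1+\frac{\gamma+\mu}{2L}\Big)^{(1-t)/2}.$$
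Since $L/\gamma\le2L/(\gamma+\mu)$, the result follows. ∎

**Proof of Corollary 2.** For each level $j=1,2,\dots$, let $h=2^{-j}L$ and list the guesses
$$(\hat\mu,\hat\gamma)=((1-i)h,\ ih),\qquad i=1,\dots,2^j.$$
An epoch runs (HEG) from the current point $\omega$, with the current guess and its default $\alpha$, for $T=1+(4j+2)2^{j+1}$ iterations. If $\|v(\xi_T)\|\le2^{-j}\|v(\omega)\|$, the epoch succeeds: we move to $\xi_T$ and keep the guess. Otherwise we keep $\omega$ and take the next guess.

A guess with $\hat\mu\le\mu$ and $\hat\gamma\le\gamma$ always succeeds. Indeed, (5) and $(1+1/n)^n\ge2$ give
$$\|v(\xi_T)\|\le L\|\xi_T-\omega^*\|\le2^{j+1}\,2^{-(2j+1)}\|v(\omega)\|.$$
Let $J$ be the first level with $h\le(\gamma+\mu)/2$, so that $2^J\le4\kappa$. At this level, $i=\lfloor\gamma/h\rfloor\ge1$ gives such a guess, because $(1-i)h\le2h-\gamma\le\mu$. The method therefore never goes beyond level $J$.

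An epoch at level $j$ costs $O(j2^j)$, so the failed epochs cost $O(J4^J)$ in total. A successful epoch at level $j$ divides the residual by at least $2^j$. The successful epochs therefore cost $O(2^J(J+\log\frac1\varepsilon))$ in total. ∎

## C Spectral analysis of §4 and §5

**Proof of Proposition 1.** Put $q_1=\eta_2$ and $q_2=\eta_1\eta_2$. On Example 2, the iteration multiplies $\omega$ by $1-q_1\lambda+q_2\lambda^2$. Convergence requires $\Re(q_1\lambda-q_2\lambda^2)>0$ for all $\lambda\in K$.

Taking $\lambda=iL$ gives $q_2>0$. Taking $\lambda=L$ gives $q_1>q_2L$. Taking $\lambda=\mu+i\sqrt{\gamma^2-\mu^2}$ gives $q_1|\mu|<q_2(\gamma^2-2\mu^2)$. Together these imply $L|\mu|<\gamma^2$. ∎

**Proof of Theorem 1.** The Jacobian of $F$ is a $2\times2$ block matrix whose blocks are real polynomials in $\nabla v(\omega^*)$. Triangularize $\nabla v(\omega^*)$ over $\mathbb C$. This shows that the spectrum of the Jacobian is the union, over $\lambda\in\sigma^*$, of the spectra of the $2\times2$ complex matrices that describe (HEG) on the fields $\omega\mapsto\lambda\omega$. Each of these fields lies in $\mathcal V(\mu,\gamma,L)$.

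Start such an iteration at an eigenvector $(x,y)\in\mathbb C^2$ with eigenvalue $\zeta$. If $x\ne0$, Lemmas 1 and 2 give $|\zeta^tx|^2=O((1+b)^{-t})$. If $x=0$, then $x^+=\zeta x=0$, and the last line of (HEG) gives $\zeta=(1+b)^{-1}$. In both cases $|\zeta|^2\le(1+b)^{-1}$. Finally, $b\ge\frac{\gamma+\mu}{2L}$ by the proof of Theorem 3. ∎

## D Proofs of lower bounds

We first treat polynomial methods, then reduce randomized methods to them, and finally construct the hard spectra.

Call $\varrho\in(0,1)$ *attainable* if there is a function $\phi$ such that:

- $w\phi(w)$ is holomorphic in the open unit disc and continuous on its closure;
- $\phi(w)\in K$ whenever $|w|=1$;
- $\phi(\varrho)=0$.

**Lemma 3.** *Let $\varrho$ be attainable and $n=2N+4$. There are $D\in\mathbb R^{n\times n}$ and a unit vector $u\in\mathbb R^n$ such that the field $x\mapsto Dx$ lies in $\mathcal V(\mu,\gamma,L)$, and*
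$$\|P(D)u\|\ge\varrho^N$$
*for every real polynomial $P$ of degree at most $N$ with $P(0)=1$.*

*Proof.* For $0\le j\le N$, the function $w^N\phi(w)^j$ is holomorphic in the disc and continuous on its closure. By Poisson's formula at $\varrho$, the vector $(\varrho^N,0,\dots,0)\in\mathbb R^{N+1}$ is an average of the vectors $(\Re[w^N\phi(w)^j])_{j=0}^N$ over $|w|=1$.

These vectors form a compact set. By Carathéodory's theorem, there are $N+2$ points $w_i$ on the circle and probability weights $p_i$ that give the same average. By linearity, every $P$ as in the statement satisfies
$$\sum_ip_i\,\Re\big[w_i^NP(\phi(w_i))\big]=\varrho^N.$$
Let $D$ act on $\mathbb C^{N+2}\simeq\mathbb R^n$ as $\operatorname{diag}(\phi(w_i))$, and let $u=(\sqrt{p_i})_i$. The field lies in the class because $\phi(w_i)\in K$. By Cauchy–Schwarz,
$$\|P(D)u\|^2=\sum_ip_i|P(\phi(w_i))|^2\ge\varrho^{2N}.\qquad\blacksquare$$

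**Lemma 4.** *If $\varrho$ is attainable, the conclusion of Theorem 2 holds with $q=1-\varrho^2$.*

*Proof.* Assume $\omega_0=0$. Take $D,u$ from Lemma 3, let $\ell=\lceil(N+1)n/\tau\rceil$, and identify $\mathbb R^d$ with $\mathbb R^{n\times\ell}$. Let $X^*=ue_1^T$, and let $\mathcal D$ be the map $X\mapsto DX$. For an orthogonal map $U$ of $\mathbb R^d$, set
$$v_U(\omega)=U\mathcal D\,(U^T\omega-X^*).$$
This affine field lies in $\mathcal V(\mu,\gamma,L)$ and satisfies $\sigma_{\min}(\nabla v_U)\ge\gamma$. Its zero $UX^*$ has norm one.

We draw $U$ from the Haar measure, independently of the method's seed. Fix the seed. We sample $U$ gradually, keeping subspaces $W$ and $W'$ such that $U:W'\to W$ is already determined. Both are initially $\{0\}$. Let $G_1,\dots,G_{N+1}$ be independent standard Gaussian $n\times\ell$ matrices. Treat the output as query number $N+1$, and process the $j$-th query $\omega^{(j)}$ as follows.

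1. If $\omega^{(j)}\notin W$, take its normalized component orthogonal to $W$. Define the image of this vector under $U^T$ to be the normalized projection of $G_j$ onto $W'^\perp$, and enlarge both subspaces. Now $X_j=U^T\omega^{(j)}$ is determined.
2. If $j\le N$, let $Y_j=D(X_j-X^*)$. If $Y_j\notin W'$, take its normalized component orthogonal to $W'$. Define the image of this vector under $U$ to be a fresh uniform unit vector of $W^\perp$, and enlarge both subspaces. Answer $UY_j$.

At the end, complete $U$ by a uniform isometry $W'^\perp\to W^\perp$. A uniform isometry can be sampled by first choosing the image, or the preimage, of any given unit vector uniformly, and then completing uniformly. By backward induction over the steps above, $U$ is Haar distributed.

Let $E\subset\mathbb R^\ell$ be the span of all the rows of $G_1,\dots,G_{N+1}$. By construction, $X_j\in\operatorname{span}(G_1,\dots,G_j,Y_1,\dots,Y_{j-1})$. Left multiplication by $D$ preserves the property of having all rows in $E$. By induction on $j$,
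$$X_j-X^*=-P_j(D)X^*+Z_j,$$
where $P_j$ is a real polynomial with $\deg P_j\le j-1$ and $P_j(0)=1$, and the rows of $Z_j$ lie in $E$.

Multiply on the right by the orthogonal projector $\Pi$ onto $E^\perp$. This removes $Z_j$ and does not increase the norm, so
$$\|\omega_{\rm out}-\omega^*\|=\|X_{N+1}-X^*\|\ge\|P_{N+1}(D)u\|\,\|\Pi e_1\|\ge\varrho^N\|\Pi e_1\|.$$
The subspace $E$ is uniformly distributed and has dimension $(N+1)n$. Hence $\mathbb E\|\Pi e_1\|^2=1-(N+1)n/\ell\ge1-\tau$. The claimed bound thus holds on average over $U$ and the seed, and therefore for some fixed $U$. ∎

**Proof of (i) and (iii) of Theorem 2.** We show that $\varrho=\sqrt{1-q}$ is attainable. Let
$$B=\frac{L-\gamma}{2\varrho},\qquad A=\frac{L+\gamma}2-B=\gamma-B(1-\varrho).$$
If $A<0$, then $\varrho(L+\gamma)<L-\gamma$. In this case $\phi(w)=\frac{L+\gamma}2(1-\varrho/w)$ maps the unit circle into the disc with diameter $[\gamma,L]$, which is contained in $K$.

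If $A\ge0$, take
$$\phi(w)=\Big(1-\frac\varrho w\Big)\Big(\frac A{1-\varrho w}+B\Big).$$
For $|w|=1$, put $\zeta=1-\varrho\bar w$, so that $\phi(w)=A\zeta/\bar\zeta+B\zeta$. Then
$$|\phi(w)|=|A+B\bar\zeta|=\Big|\frac{L+\gamma}2-\frac{L-\gamma}2w\Big|\in[\gamma,L].$$
Since $|\arg\zeta|\le\arcsin\varrho$, we have $\Re(\zeta/\bar\zeta)\ge1-2\varrho^2=2q-1$. Also $\Re\zeta\ge1-\varrho\ge q/2$. Therefore
$$\Re\phi(w)\ge A(2q-1)+B(1-\varrho)=-\gamma+2qA+2B(1-\varrho)\ge-\gamma+q(A+B)=\mu.$$
So $\varrho$ is attainable in both cases, and Lemma 4 gives (i).

For (iii), note that $\mathcal V(\mu',\gamma,L)\subset\mathcal V(\mu,\gamma,L)$ for every $\mu'\in(-\gamma,\gamma]$. Apply (i) with $\tau/2$ in place of $\tau$ and with $\mu'$ close enough to $-\gamma$. ∎

**Proof of (ii) of Theorem 2.** Suppose first that $\mu<\gamma$. Let
$$\vartheta=\arccos(\mu/\gamma)\in(0,\pi),\qquad h=\gamma\sin\vartheta,\qquad\nu=1+\vartheta/\pi\in(1,2).$$
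Outside the segment $I=[-ih/\nu,\,ih/\nu]$, define $\psi$ by
$$\frac{\psi(s)-\mu-ih}{\psi(s)-\mu+ih}=\Big(\frac{s-ih/\nu}{s+ih/\nu}\Big)^\nu, \tag{8}$$
with the principal branch. Since $\nu<2$, the right-hand side never equals $1$, so $\psi$ is holomorphic. It extends continuously to $I$ from either side. Expanding (8) at infinity then shows that $|\psi(s)-s|\le C$ everywhere, for a constant $C=C(\mu,\gamma)$. We read four properties off (8).

- On the left side of $I$, the right-hand side has argument $\pi+\vartheta$. So $\psi$ lies on the circular arc through $\mu-ih$, $\gamma$ and $\mu+ih$, where $|\psi|=\gamma$ and $\Re\psi\ge\mu$.
- On the rest of the imaginary axis, the right-hand side is positive. So $\Re\psi=\mu$ and $|\psi|\ge\gamma$.
- For large $|s|$ with $\Re s\ge0$, the right-hand side has a small nonpositive argument. So $\Re\psi\ge\mu$.
- For $r=h/(\nu\tan(\vartheta/\nu))$, the right-hand side at $s=-r$ equals $e^{2i\vartheta}$. So $\psi(-r)=0$.

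Since $\vartheta/2\le\vartheta/\nu<\pi/2$ and $\tan(x)/x$ is increasing,
$$0<r\le\frac h{2\tan(\vartheta/2)}=\frac{\gamma+\mu}2.$$
If $\mu=\gamma$, take instead $\psi(s)=s+\mu$ and $r=C=\mu$.

Let $S=\{|s|\le L-C,\ \Re s\ge0\}$. For large $L$, the function $\psi$ maps the boundary of $S$, approached from outside, into $K$. Let $\chi$ be the conformal map from the unit disc onto the exterior of $S$ with $\chi(0)=\infty$, rotated so that $\chi(\varrho)=-r$ for some $\varrho\in(0,1)$. It extends continuously to the circle because $\partial S$ is a Jordan curve. Taking $\phi=\psi\circ\chi$ shows that $\varrho$ is attainable.

Finally, $\log(1/\varrho)$ is the value at $-r/(L-C)$ of the Green's function of the unit half disc with pole at infinity. The outer normal derivative of this function at $0$ equals $4/(3\sqrt3)$ (Shugart and Altschuler, 2025, Cor. 2.15). Hence
$$1-\varrho^2=\Big(\frac8{3\sqrt3}+o(1)\Big)\frac rL\le\Big(\frac4{3\sqrt3}+o(1)\Big)\frac{\gamma+\mu}L,$$
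and Lemma 4 concludes the proof. ∎

**Remark 2** (Two players). Given an affine $v\in\mathcal V(\mu,\gamma,L)$, consider the following imitation game, in the spirit of McLennan and Tourky (2010):
$$l_1=\tfrac L2\|x-y\|^2+x^Tv(y),\qquad l_2=\tfrac L2\|x-y\|^2+y^Tv(x).$$
Each loss is strongly convex in its own player's parameters. In the coordinates $(x\pm y)/\sqrt2$, the Jacobian of the game is $\operatorname{diag}(\nabla v,\ 2L\,\mathrm{Id}-\nabla v)$. Its field therefore lies in $\mathcal V(\mu,\gamma,3L)$, and its unique Nash equilibrium is $(\omega^*,\omega^*)$.

One evaluation of this field costs two evaluations of $v$. Starting from $(\omega_0,\omega_0)$, averaging the two blocks of the output does not increase the relative error. So the bound of Theorem 2 holds for these games with $2N$ in place of $N$.
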